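# A Short Proof of the Sharp SNR Bounds for Poly-GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinas and Amini proved that, in a contextual stochastic block model with degree parameter $\nu$, the features $A^kX$ of a depth-$k$ polynomial graph neural network have signal-to-noise ratio of order $\sqrt\nu$, whatever the depth. We give a short, self-contained proof of their theorem, including its explicit constants. For the upper bound on the noise, we show that all aggregations but the last can be replaced by their population versions. For the lower bound, we correlate the features of a node with its weighted degree. The only enumeration needed is a count of repeated vertices. The proof uses fewer hypotheses than the original, and in particular does not require $\nu\gtrsim\log n$.

## 1 Introduction

A graph neural network (GNN) combines the features of neighboring nodes, and a deep one does so repeatedly. In a graph with community structure, one round of aggregation improves the separation of the classes by about the square root of the degree. Vinas and Amini [1] showed that, for linear networks, further rounds leave this rate unchanged.

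Their proof combines spectral norm concentration with a classification of the walk sequences that dominate the moments of the noise. The purpose of this paper is to prove the same theorem without either ingredient.

### 1.1 SSNC with GNNs

In semi-supervised node classification (SSNC), the data are an adjacency matrix $A\in\{0,1\}^{n\times n}$, a feature matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$, and some of the labels $y_i\in[L]$, where $L\ge2$. A *poly-GNN* of depth $k\ge 1$ predicts the other labels by applying a linear classifier to the rows $\phi_i$ of $A^kX$. Its signal, noise and inverse signal-to-noise ratio (SNR) are

$$
S:=\min_{y_i\ne y_j}\|\mathbb E\phi_i-\mathbb E\phi_j\|_2,\qquad
\bar D:=\Big(\frac1n\sum_i\|\phi_i-\mathbb E\phi_i\|_2^2\Big)^{1/2},\qquad
\rho^{(k)}:=\frac{\bar D}{S}.
$$

### 1.2 CSBM and a One-Layer Decomposition

We work in the contextual stochastic block model (CSBM) [2], with the labels fixed. Given a symmetric $B\in[0,1]^{L\times L}$, let $P=(p_{ij})$ with $p_{ij}=B_{y_iy_j}$, diagonal included, and put

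$$
p_{\max}:=\max_{i,j}p_{ij},\qquad \nu:=np_{\max}.
$$

The matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bern}(p_{ij})$, $i<j$, are independent. The features are $x_i=\mu_{y_i}+\varepsilon_i$. The vectors $\varepsilon_i$ are independent of each other and of $A$, and their coordinates are centered and sub-Gaussian: $\mathbb Ee^{\lambda\varepsilon_{im}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Our starting point is the decomposition

$$
A^kX=AP^{k-1}X+R,\qquad R:=A\,(A^{k-1}-P^{k-1})X. \tag{1}
$$

The first term is a one-layer network applied to deterministically smoothed features, and its fluctuations are $O(\nu^{k-1/2})$. We will see that the entries of $R$ are only $O(k^2\nu^{k-1})$.

### 1.3 Paper Overview

**Technical contributions.** Two observations shorten the proof.

- In the $r$th moment of an entry of $R$, only tuples of walks with at most $r(k-1)$ non-root vertices survive. Since $R$ is of lower order, a crude count of these tuples is enough. The case $r=1$ of the same count controls the signal.
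- The covariance of $\phi_i$ with a weighted degree of $i$ is almost $\mathbb E\phi_i$. By Cauchy–Schwarz, a large signal therefore forces a large variance.

Section 2 states the signal and noise bounds and deduces the theorem. Sections 3 and 4 prove the bounds. Appendix A compares our constants with those of [1]. Only textbook inequalities are used without proof.

**Notation.** For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. For a random variable, $\|U\|_{L^r}=(\mathbb E|U|^r)^{1/r}$.

## 2 Main result

Let $\pi_\ell$ be the fraction of nodes in class $\ell$, let $\Pi=\operatorname{diag}(\pi)$, and let $\mu=[\mu_1,\dots,\mu_L]$. Define

$$
\bar\xi_\ell:=\mu\,(\Pi B/p_{\max})^ke_\ell .
$$

The assumptions of [1] are the following, with all constants positive.

- **(A1)** Each row of $nB$ has an entry of size at least $c_B\nu$. All entries below $c_B\nu$ are at most $C_B\nu^{1-\delta}$.
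- **(A2)** $\nu\le(1-c_\nu)n$.
- **(A3)** $L\pi_\ell\ge c_\pi$ for all $\ell$, and $\sqrt L\,\|\pi\|_2\le C_\pi$.
- **(A4)** $\|\mu\|\le C_\mu\sqrt d$.
- **(A5)** $\|\bar\xi_\ell-\bar\xi_{\ell'}\|_2\ge c_\xi\sqrt d$ for $\ell\ne\ell'$.

We need (A1) and $C_\pi$ only to quote the constants of [1].

### 2.1 Informal statement

**Theorem 1 (Informal).** *Assume (A2)–(A5), fix $k$, and let $\nu$ be large. Then $\sqrt\nu\,\rho^{(k)}\le C/c_\xi$ with any prescribed probability less than one, and $\sqrt\nu\,\rho^{(k)}\ge c$ with probability bounded away from zero. The constants $C,c>0$ depend on neither $n$ nor $k$.*

### 2.2 Formal statement

Set

$$
\kappa:=\max\{\|\mu\|_{\max},4\sigma\},\qquad
r_*:=\text{the largest even integer}\le\frac{\sqrt\nu}{500k^2}.
$$

Our growth condition is

$$
r_*\ge4\qquad\text{and}\qquad \nu\ge 600\,k^3C_\mu/c_\xi. \tag{G}
$$

**Signal bounds.** Let $\widetilde S:=\nu^k\min_{\ell\neq\ell'}\|\bar\xi_\ell-\bar\xi_{\ell'}\|_2$. By (A5), $\widetilde S\ge c_\xi\sqrt d\,\nu^k$.

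**Theorem 2 (Signal bounds).** *Under (A4), (A5) and (G), we have $0.99\,\widetilde S\le S\le1.01\,\widetilde S$.*

**Noise bounds.** We bound the moments of the noise from above, and its second moment from below.

**Theorem 3 (Noise upper bound).** *For every real $r\in[2,r_*]$,*

$$
\|\bar D\|_{L^r}\le0.99\,\kappa\sqrt{dr}\;\nu^{k-1/2}.
$$

**Theorem 4 (Noise lower bound).** *Under (A2)–(A5) and (G),*

$$
\mathbb E\bar D^2\ge\frac{c_\nu c_\pi}{5}\cdot\frac{S^2}{\nu}.
$$

**Theorem 5 (Main result).** *Assume (A2)–(A5) and (G). For all $\alpha\ge\sqrt2$ and $\eta\in(0,1)$,*

$$
\mathbb P\Big(\sqrt\nu\,\rho^{(k)}\le\sqrt e\,\alpha\,\frac{\kappa}{c_\xi}\Big)\ge1-\exp\big(-\tfrac12\min\{\alpha^2,r_*\}\big), \tag{2}
$$

$$
\mathbb P\Big(\sqrt\nu\,\rho^{(k)}\ge\sqrt{\eta\,c_\nu c_\pi/5}\Big)\ge(1-\eta)^2\Big(\frac{c_\nu c_\pi c_\xi^2}{20\kappa^2}\Big)^2. \tag{3}
$$

*Proof.* Theorem 2 gives $S\ge0.99\,c_\xi\sqrt d\,\nu^k$. Hence, by Theorems 3 and 4, the variable $V:=\sqrt\nu\,\rho^{(k)}$ satisfies

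$$
\|V\|_{L^r}\le\sqrt r\,\kappa/c_\xi\quad(2\le r\le r_*),\qquad \mathbb EV^2\ge c_\nu c_\pi/5.
$$

Markov's inequality with $r=\min\{\alpha^2,r_*\}$ gives (2). The Paley–Zygmund inequality

$$
\mathbb P(V^2\ge\eta\,\mathbb EV^2)\ge(1-\eta)^2(\mathbb EV^2)^2/\mathbb EV^4
$$

gives (3), because $\mathbb EV^4\le(4\kappa^2/c_\xi^2)^2$. ∎

Theorem 5 contains the main result of [1, Section 2.2]. To state that result, let $C_1$ be a universal constant such that $\|U\|_{L^r}\le C_1\sigma\sqrt r$ for every sub-Gaussian $U$ with parameter $\sigma$. For $\epsilon\in(0,1)$, put

$$
\kappa_0=4\max_m\max\Big\{\frac{C_1\sigma}{\|\mu_{m*}\|_\infty},1\Big\},\qquad
r_n=\max\{r\in2\mathbb N:\ 3(\kappa_0rke^k)^r\le\nu^{1-\epsilon}\},
$$

$$
\kappa_1=\frac{c_Bc_\nu c_\pi c_\xi^2}{48L},\qquad
\kappa_2=8\big(32\|\mu\|_{\max}^4+(8C_1\sigma)^4\big),\qquad
\kappa_3=\max\{8C_1\sigma,\|\mu\|_{\max}\}.
$$

Here $\mu_{m*}$ is the $m$th row of $\mu$. The statement also involves an explicit constant $C_k$, of which we use only that $C_k\ge k$.

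**Corollary 6 (The Vinas–Amini theorem).** *Assume (A1)–(A5), $r_n\ge4$ and $\nu\ge32LC_\mu^2C_k^2/(c_\pi c_\xi^2)$. For all $\alpha\ge\sqrt2$ and $\eta\in(0,1)$,*

$$
\mathbb P\Big(\sqrt\nu\,\rho^{(k)}\le\sqrt e\,\alpha\,\frac{\kappa_3}{c_\xi}\Big)\ge1-\exp\big(-\tfrac12\min\{\alpha^2,r_n\}\big),
$$

$$
\mathbb P\Big(\sqrt\nu\,\rho^{(k)}\ge\sqrt{\frac\eta8}\,\frac{\sqrt{\kappa_1}}{C_\mu C_\pi^k}\Big)\ge(1-\eta)^2\,\frac{\kappa_1^2}{\kappa_2}.
$$

The deduction is arithmetic and is given in Appendix A. The original statement also assumes $\nu\gtrsim\log n$ and two further growth conditions, none of which we need. Theorem 5 improves on it in two other ways. The cutoff $r_*$ is of order $\sqrt\nu/k^2$, whereas $r_n$ is at most logarithmic in $\nu$. Also, the threshold in (3) involves neither $k$ nor $c_\xi$.

Two small slips in [1] do not affect Corollary 6. The signal and noise bounds there combine to give $4\sqrt e$ instead of the stated $\sqrt e$; we obtain the stated constant. In addition, one of the omitted growth conditions is displayed with $\kappa_1/(2\|\mu\|_{\max}^2)$ but used with its reciprocal; our result covers both readings.

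### 2.3 Previous Work

Baranwal, Fountoulakis and Jagannath [3] obtained the $\sqrt\nu$ gain for one normalized convolution and two classes. The theorem for general $k$ and $L$ is due to Vinas and Amini [1], and we know of no other proof of it. From their argument we keep the population proxy for the signal, the expansion of moments over tuples of walks, the idea that class separation forces noise, and the final use of Markov and Paley–Zygmund.

The leading term in (1) is also implicit in [1]. Their proxy for the dominant walks is built from the quantities $p_{ij}(1-p_{ij})\,(\mathbb E[A]^{k-1}\mathbb EX)_{jm}^2$. They reach it by partitioning walks according to shared edges, characterizing the extremal trees and matchings, and estimating the error of the proxy. Subtracting the leading term before taking moments removes these steps. Our signal bound likewise dispenses with the matrix mean value theorem and the Bandeira–van Handel inequality [4].

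The same authors later proved a central limit theorem for the embeddings at scale $\nu^{k-1/2}$ as $\nu\to\infty$ [5], an asymptotic counterpart of the bounds studied here. Wang, Baranwal and Fountoulakis [6] use walk counts to bound entries of powers of the centered adjacency matrix applied to a vector. Their subject is convolution with the top eigenvector removed, and Chen, Li, Qin and Hou [7] extend their exact recovery result to the normalized operator. Baranwal [8] studies the value of depth at bounded degree, for a different classifier.

Two of our devices are classical. Sorting the steps of a walk by whether they reach a new vertex is standard in random matrix theory, as in Füredi and Komlós [9], and a count of this kind also appears in [1]. Bounding a variance from below by correlating with a score function is the Cramér–Rao argument; see Cacoullos [10] for its use in variance inequalities.

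## 3 Signal Analysis

### 3.1 Counting Repeated Vertices

Fix a root $i$. A *walk* is any sequence $w=(w_0,\dots,w_k)$ in $[n]$ with $w_0=i$; consecutive entries may coincide. It is a *path* if its entries are distinct. Write

$$
A_w=\prod_{t=1}^kA_{w_{t-1}w_t},\qquad p_w=\prod_{t=1}^kp_{w_{t-1}w_t}.
$$

For a tuple of walks $\boldsymbol w=(w^1,\dots,w^r)$, let $v(\boldsymbol w)$ be the number of distinct vertices other than $i$ that it visits.

Suppose each of the $rk$ steps $a\to b$ of the tuple is assigned one of the factors $A_{ab}$ or $p_{ab}$. Then

$$
0\le\mathbb E[\text{product of the factors}]\le p_{\max}^{v(\boldsymbol w)}. \tag{4}
$$

Indeed, the walks trace a connected graph on $v(\boldsymbol w)+1$ vertices. Keep one factor for each edge of a spanning tree, bound the others by $1$, and use independence.

**Lemma 1.** *If $r\ge1$ is an integer and $\nu\ge11rk^2$, then*

$$
\sum_{\boldsymbol w:\ v(\boldsymbol w)\le r(k-1)}p_{\max}^{v(\boldsymbol w)}\le(3rk^2\nu^{k-1})^r,
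$$

*where the sum is over $r$-tuples of walks.*

*Proof.* List the $rk$ entries $w^s_t$, $t\ge1$, in a fixed order. Call an entry *old* if it equals $i$ or an earlier entry. A tuple with $b$ old entries has $v(\boldsymbol w)=rk-b$. There are at most $\binom{rk}{b}(rk)^bn^{rk-b}$ such tuples, since an old entry has at most $rk$ possible values. With $\theta=r^2k^2/\nu\le r/11$, the sum is therefore at most

$$
\nu^{rk}\sum_{b\ge r}\frac{\theta^b}{b!}\le\nu^{rk}\,\frac{\theta^re^\theta}{r!}\le\big(e^{12/11}rk^2\nu^{k-1}\big)^r,
$$

using $r!\ge(r/e)^r$. Finally, $e^{12/11}<3$. ∎

### 3.2 Proof of Theorem 2

The next lemma allows weights on the walks, so that it also serves for the noise lower bound.

**Lemma 2.** *Assume (A4), (A5) and (G). Let $h$ be a function from the walks rooted at $i$ to $[0,k]$ that equals $1$ on paths. Then*

$$
\Big\|\sum_wh(w)\,\mathbb E[A_w]\,\mu_{y_{w_k}}-\nu^k\bar\xi_{y_i}\Big\|_2\le\frac{\widetilde S}{200}.
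$$

*Proof.* Grouping walks by the labels of their vertices gives

$$
\sum_wp_w\,\mu_{y_{w_k}}=\mu(n\Pi B)^ke_{y_i}=\nu^k\bar\xi_{y_i}.
$$

For a path, $h(w)\mathbb E[A_w]=p_w$. Any other walk has $v(w)\le k-1$, and both numbers lie in $[0,kp_{\max}^{v(w)}]$ by (4). Also $\|\mu_\ell\|_2\le C_\mu\sqrt d$ by (A4). Lemma 1 with $r=1$ now bounds the error by

$$
3k^3\nu^{k-1}C_\mu\sqrt d\le c_\xi\sqrt d\,\nu^k/200\le\widetilde S/200. \qquad\blacksquare
$$

Taking $h\equiv1$ shows that every $\mathbb E\phi_i$ lies within $\widetilde S/200$ of $\nu^k\bar\xi_{y_i}$. The triangle inequality gives $|S-\widetilde S|\le\widetilde S/100$, which is Theorem 2. ∎

## 4 Noise Analysis

In the first two subsections, fix a node $i$ and a coordinate $m$.

### 4.1 Controlling the One-Layer Term

We pass from exponential moments to moments as follows. For real $r\ge2$,

$$
\mathbb Ee^{\pm\sqrt r\,U}\le e^{0.6r}\ \text{ for both signs}\quad\Longrightarrow\quad\|U\|_{L^r}\le0.95\sqrt r. \tag{5}
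$$

To see this, apply $t\le e^{t-1}$ with $t=|U|/\sqrt r$ to get $|U|^r\le(\sqrt r/e)^re^{\sqrt r|U|}$. Thus $\|U\|_{L^r}\le2^{1/r}e^{-0.4}\sqrt r$, and $\sqrt2\,e^{-0.4}<0.95$.

In particular, (5) applies to $4\varepsilon_{jm}/\kappa$, so

$$
\|x_{jm}\|_{L^r}\le\kappa(1+\sqrt r/4)\le\kappa\sqrt r\qquad(r\ge2). \tag{6}
$$

**Lemma 3.** *Let $Z=AP^{k-1}X-\mathbb E[AP^{k-1}X]$. For real $r\in[2,\nu/100]$,*

$$
\|Z_{im}\|_{L^r}\le0.95\,\kappa\sqrt r\,\nu^{k-1/2}.
$$

*Proof.* The matrix $P/\nu$ is symmetric with entries in $[0,1/n]$. Hence $H=(P/\nu)^{k-1}$ is symmetric and is a contraction in both $\ell_2$ and $\ell_\infty$. Let $a$ be the $i$th row of $A$, let $x$ be the $m$th column of $X/\kappa$, and let $u=H\,\mathbb Ex$. Then $\|u\|_\infty\le1$ and

$$
Y:=\frac{Z_{im}}{\kappa\nu^{k-1}}=\langle a-\mathbb Ea,u\rangle+\langle Ha,x-\mathbb Ex\rangle.
$$

The coordinates of $x-\mathbb Ex$ are independent and sub-Gaussian with parameter $1/4$, and $\|Ha\|_2^2\le\|a\|_2^2=\sum_ja_j$. Put $z_j=\lambda u_j+\lambda^2/32$. Integrating first over $x$ and then over the independent Bernoulli variables $a_j$ gives

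$$
\mathbb Ee^{\lambda Y}\le e^{-\lambda\langle\mathbb Ea,u\rangle}\prod_j\mathbb Ee^{a_jz_j}
\le\exp\Big(\sum_j\mathbb E[a_j]\,(e^{z_j}-1-\lambda u_j)\Big).
$$

For $|\lambda|\le0.1$ we have $|z_j|\le1.004|\lambda|$, and so

$$
e^{z_j}-1-\lambda u_j\le\tfrac12z_j^2e^{|z_j|}+\lambda^2/32\le0.6\lambda^2.
$$

Since $\sum_j\mathbb Ea_j\le\nu$, it follows that $\mathbb Ee^{\lambda Y}\le e^{0.6\nu\lambda^2}$. Take $\lambda=\pm\sqrt{r/\nu}$ and apply (5) to $Y/\sqrt\nu$. ∎

### 4.2 Controlling the Remainder

**Lemma 4.** *For even $r\ge2$ with $\nu\ge11rk^2$,*

$$
\|R_{im}\|_{L^r}\le6\,\kappa\,r^{3/2}k^2\nu^{k-1}.
$$

*Proof.* For $k=1$ we have $R=0$, so let $k\ge2$. By (1), $R_{im}=\sum_wF_w\,x_{w_km}$, where

$$
F_w=A_{iw_1}\Big(\prod_{t=2}^kA_{w_{t-1}w_t}-\prod_{t=2}^kp_{w_{t-1}w_t}\Big). \tag{7}
$$

The independence of $A$ and $X$, Hölder's inequality and (6) give

$$
\mathbb ER_{im}^r\le(\kappa\sqrt r)^r\sum_{\boldsymbol w}\Big|\mathbb E\prod_{s=1}^rF_{w^s}\Big|. \tag{8}
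$$

We claim that the term of $\boldsymbol w$ vanishes if $v(\boldsymbol w)>r(k-1)$. Give each visited vertex other than $i$ one unit of mass, and divide it equally among the indices $s$ for which $w^s$ visits that vertex. The total mass is $v(\boldsymbol w)$, so some walk $w=w^s$ receives more than $k-1$. This has two consequences.

- The walk visits $k$ distinct vertices other than $i$, so it is a path.
- At most one of $w_1,\dots,w_k$ is visited by another walk of the tuple. Otherwise $w$ would receive at most $(k-2)+\frac12+\frac12$.

The edges $\{w_{t-1},w_t\}$, $t\ge2$, are therefore distinct, differ from $\{i,w_1\}$, and are used by no other walk. So the bracket in (7) has mean zero and is independent of all other factors in the product. This proves the claim.

For each remaining tuple, expand the $r$ brackets and apply (4) to bound its term by $2^rp_{\max}^{v(\boldsymbol w)}$. By Lemma 1, the sum in (8) is at most $(6rk^2\nu^{k-1})^r$. ∎

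### 4.3 Proof of Theorem 3

Let $q$ be the smallest even integer with $q\ge r$. Then $q\le2r$ and $q\le r_*\le\sqrt\nu/(500k^2)$. In particular, Lemma 3 applies to $r$ and Lemma 4 applies to $q$. The latter gives

$$
\|R_{im}-\mathbb ER_{im}\|_{L^r}\le2\|R_{im}\|_{L^q}\le\frac{12\sqrt2}{500}\,\kappa\sqrt r\,\nu^{k-1/2}\le0.04\,\kappa\sqrt r\,\nu^{k-1/2}.
$$

Adding the bound of Lemma 3 yields $\|\phi_{im}-\mathbb E\phi_{im}\|_{L^r}\le0.99\,\kappa\sqrt r\,\nu^{k-1/2}$. The theorem follows from the triangle inequality in $L^{r/2}$:

$$
\|\bar D\|_{L^r}^2=\|\bar D^2\|_{L^{r/2}}\le\frac1n\sum_{i,m}\|\phi_{im}-\mathbb E\phi_{im}\|_{L^r}^2. \qquad\blacksquare
$$

### 4.4 Proof of Theorem 4

Define the centered, weighted degree of $i$ and its covariance with $\phi_i$:

$$
T_i:=\sum_{j\ne i}\frac{A_{ij}-p_{ij}}{1-p_{ij}},\qquad g_i:=\mathbb E[T_i\phi_i].
$$

We have $\mathbb ET_i=0$, and $\mathbb ET_i^2=\sum_{j\ne i}p_{ij}/(1-p_{ij})\le\nu/c_\nu$ by (A2). Cauchy–Schwarz in each coordinate gives

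$$
\mathbb E\|\phi_i-\mathbb E\phi_i\|_2^2\ge\frac{c_\nu}{\nu}\,\|g_i\|_2^2. \tag{9}
$$

To compute $g_i$, consider a walk $w$ rooted at $i$ and a vertex $j\ne i$. If $w$ uses the edge $\{i,j\}$, then the $j$th summand of $T_i$ equals $1$ whenever $A_w\neq0$. If not, that summand is centered and independent of $A_w$. Hence $\mathbb E[T_iA_w]=h(w)\,\mathbb E[A_w]$, where $h(w)$ counts the vertices $j\ne i$ for which $w$ uses $\{i,j\}$. Consequently,

$$
g_i=\sum_wh(w)\,\mathbb E[A_w]\,\mu_{y_{w_k}}.
$$

Here $0\le h\le k$, and $h=1$ on paths. By Lemma 2, $\|g_i-g_j\|_2\ge0.99\,\widetilde S$ whenever $y_i\ne y_j$. By (A3), the fraction of ordered pairs with different labels is

$$
\sum_\ell\pi_\ell(1-\pi_\ell)\ge(L-1)c_\pi/L\ge c_\pi/2.
$$

Therefore

$$
\frac1n\sum_i\|g_i\|_2^2\ge\frac1{2n^2}\sum_{i,j}\|g_i-g_j\|_2^2\ge\frac{c_\pi}{4}(0.99\,\widetilde S)^2\ge\frac{c_\pi}{5}S^2,
$$

where the last step uses $S\le1.01\,\widetilde S$. Averaging (9) over $i$ completes the proof. ∎

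## 5 Conclusion

The SNR rate of a poly-GNN does not depend on depth because, to leading order, only the last aggregation sees the randomness of the graph. The rate cannot exceed $\sqrt\nu$ because a node's features are correlated with its degree, which fluctuates on the relative scale $\nu^{-1/2}$. These two facts give the full main theorem of [1]. That paper also describes the dominant walks and a difference between even and odd depths. The theorem does not require this finer information, and we have not rederived it.

## Appendix A. Proof of Corollary 6

The assumptions force $c_B\le1$, $c_\pi\le1$ and $C_\pi\ge1$. Testing the definition of $C_1$ on a Gaussian with $r=2$ gives $C_1\ge1/\sqrt2$. Hence $\kappa\le\kappa_3$ and $\kappa^4\le\kappa_2$.

*Growth condition.* Since $\kappa_0\ge4$ and $r_n\ge4$, the definition of $r_n$ gives $\nu\ge3(4e\,r_nk)^4$. Thus

$$
\sqrt\nu\ge200\,r_n^2k^2\ge800\,r_nk^2,
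$$

so $r_*\ge r_n\ge4$. The other hypothesis on $\nu$ gives $\sqrt\nu\ge kC_\mu/c_\xi$. Multiplying the two lower bounds on $\sqrt\nu$ gives the second half of (G), so Theorem 5 applies.

*Upper bound.* This follows from (2), because $\kappa\le\kappa_3$ and $r_*\ge r_n$.

*Lower bound.* Since $L\ge2$, we have $\kappa_1\le c_\nu c_\pi c_\xi^2/96$. The right side of (3) is therefore at least $(1-\eta)^2\kappa_1^2/\kappa_2$. The matrix $\Pi B/p_{\max}$ is nonnegative with column sums at most $1$, so $\|\bar\xi_\ell\|_2\le\max_{\ell'}\|\mu_{\ell'}\|_2\le C_\mu\sqrt d$. By (A5), $c_\xi\le2C_\mu$, and hence

$$
\frac{\kappa_1}{8C_\mu^2C_\pi^{2k}}\le\frac{c_\nu c_\pi}{192}\le\frac{c_\nu c_\pi}{5}.
$$

The event in (3) is thus contained in the event of the corollary. ∎
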